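\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\mini}{\mathop{\rm minimize}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The exact asymptotic worst case of regularized Newton methods with generalized regularization terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.}
Yamakawa and Yamashita proved an $\mathcal{O}(N^{-2})$ rate for a Newton method whose step is regularized by a $p$-th power of the Euclidean norm, $1<p\le3$, and by an $L^1$ term. We determine the sharp asymptotic coefficient in this rate. Consider convex functions with a $2L$-Lipschitz Hessian, an initial sublevel set of radius $D$, and a bounded initial gradient, and let the regularization constant satisfy $c_1>L/3$. In every fixed dimension $n\ge2$, the worst-case error after $N$ steps is $(1+o(1))\,c_1D^3/(4\sqrt2\,N^2)$, whatever the value of $p$. This covers the cubic and the gradient-regularized Newton methods. The extremal iterates follow an epicycloid and then a straight line. For $n=1$, the coefficient $1/(4\sqrt2)$ drops to $4/27$. If $n\ge2$ varies with $N$ and the $L^1$ term is present, the coefficient remains $1/(4\sqrt2)$ if and only if $n=o(N^{2(p-1)})$.
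}

\section{Introduction}
This paper concerns the problem
\begin{align*}
\mini_{x\in\R^n}\quad f(x),
\end{align*}
in which $f$ is convex and $\nabla^2f$ is Lipschitz continuous with constant $2L$.

Regularized Newton methods (RNMs) minimize a quadratic model of $f$ plus a penalty on the step. The generalized RNM (GRNM) of Yamakawa and Yamashita~\cite{YY} sets $x_{k+1}\coloneqq x_k+d_k$, where $d_k$ solves
\begin{align}\label{sub}
\mini_{d\in\R^n}\quad \ip{\nabla f(x_k)}{d}+\frac12\ip{\nabla^2f(x_k)d}{d}+\frac{\mu_k}{p}\|d\|^p+\rho_k\|d\|_1
\end{align}
with $p\in(1,3]$ and
\begin{align}\label{par}
\mu_k\coloneqq c_1^{\frac{p-1}2}\|\nabla f(x_k)\|^{\frac{3-p}2},\quad
\rho_k\coloneqq\min\Big\{\frac q{\sqrt n}\|\nabla f(x_k)\|,\ c_2\|\nabla f(x_k)\|^{\frac{p+1}2}\Big\}.
\end{align}
The choice $(p,q)=(3,0)$ gives the cubic RNM~\cite{NP}, and $(p,q)=(2,0)$ gives the gradient-regularized method~\cite{Mi,DN}.

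Let the initial sublevel set lie within distance $D$ of a minimizer. For large $N$, the known guarantees have the form $f(x_N)-f^*\le Cc_1D^3/N^2$. For the cubic RNM with $c_1=L$, the bound of~\cite{Ne} has $C=18$. The coefficient in~\cite[Theorem~1]{YY} depends on $p$, $q$, and an auxiliary parameter $\theta$. It equals $36\cdot96^2$ for $(p,q,\theta)=(2,0,1/4)$, as in~\cite{Mi}, and it grows exponentially in $1/(p-1)$ as $p\downarrow1$. These bounds do not tell us whether the choice of regularizer changes the true worst case.

The exponent $2$ is better understood. For gradient regularization, Wu, Wang, and Hu~\cite{WWH} prove an $o(N^{-2})$ rate on each fixed problem, and show by univariate examples that no larger exponent is valid. Accelerated methods have better exponents~\cite{Ne,Do}, and the oracle lower bound is of order $N^{-7/2}$~\cite{ASS}. As for exact coefficients, Drori and Teboulle~\cite{DT} found the worst case of the gradient method, which is attained by a univariate function. Rubbens, Bousselmi, Hendrickx, and Glineur~\cite{RBHG} extended this type of analysis to second-order methods on univariate functions. They note that the interpolation conditions needed in higher dimensions are unknown, and that univariate functions are often the worst ones. To our knowledge, the sharp coefficient was not known for any member of the family~\eqref{sub}--\eqref{par}.

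Define
\begin{align*}
\kappa_1\coloneqq\frac4{27}\approx0.148,\qquad \kappa_n\coloneqq\frac1{4\sqrt2}\approx0.177\quad(n\ge2).
\end{align*}
For $c_1>L/3$, $q\in[0,1)$, and bounded initial gradients, we prove the following.
\begin{description}
\item[(i)] In each fixed dimension $n$, the worst-case error of the GRNM is $(\kappa_n+o(1))c_1D^3/N^2$. The coefficient does not depend on $p$, $q$, or $c_2$. The range $c_1>L/3$ contains the range $c_1\ge L$ of~\cite{YY}.
\item[(ii)] The asymptotic worst case is realized by explicit planar examples, and it cannot be realized by univariate functions.
\item[(iii)] Let $n\ge2$ vary with $N$. If $q=0$, the coefficient is still $\kappa_2$. If $q>0$, this is true exactly when $n=o(N^{2(p-1)})$.
\end{description}

The numbers $\kappa_n$ come from the rescaled gradient flow
\begin{align}\label{flow}
\dot z=-\frac{\nabla F(z)}{\sqrt{\|\nabla F(z)\|}}.
\end{align}
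Wibisono, Wilson, and Jordan~\cite{WWJ} identified this flow as the small-step limit of the cubic RNM, and proved its $\mathcal O(t^{-2})$ rate. That limit does not give an upper bound for fixed $c_1$. The Taylor error of a step can be as large as the gradient, and the Hessians are not uniformly bounded, so a single step need not resemble~\eqref{flow}. Our main task is to show that convexity forces most long blocks of steps to follow the flow.

Section~\ref{sec:pre} analyzes the flow and gives an inequality for convex functions. Section~\ref{sec:method} fixes the assumptions and rescales the method. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds, and Section~\ref{sec:end} lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $B(x,r)$ for a closed ball, and $t_+\coloneqq\max\{t,0\}$. Along a run of the method, $f_k\coloneqq f(x_k)$, $g_k\coloneqq\nabla f(x_k)$, and $H_k\coloneqq\nabla^2f(x_k)$. Limits are taken as $N\to\infty$, possibly along a subsequence.

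\section{Preliminaries}\label{sec:pre}
The first proposition gives a bounded potential, depending on a point $z$ and a function value $\phi$, that decreases at a definite rate in the direction of~\eqref{flow}.

\begin{proposition}\label{prop:U}
Let $\eps>0$. For each $n$, there is a $C^1$ function $U\colon B(0,1)\times[\eps,\infty)\to[0,1]$, where $B(0,1)\subset\R^n$, with the following properties.
\begin{description}
\item[{\rm(a)}] $\|\nabla_zU\|\le\frac32$ and $\partial_\phi U\ge0$. Moreover, $\nabla U$ is bounded and uniformly continuous, uniformly in $n$.
\item[{\rm(b)}] If $g\in\R^n$ and $\ip gz\ge\phi$, then
\begin{align*}
\frac{\ip{\nabla_zU(z,\phi)}{g}}{\sqrt{\|g\|}}+\partial_\phi U(z,\phi)\,\|g\|^{3/2}\ge\sqrt{\frac{\eps}{\kappa_n}}.
\end{align*}
\end{description}
\end{proposition}

\begin{proof}
Put $s\coloneqq\phi/\eps\ge1$ and $t\coloneqq\|g\|/\eps$. The hypothesis of~(b) gives $\|z\|\ge s/t$.

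For $n\ge2$, let $U\coloneqq A(s)\|z\|^2+A_0(s)$, where
\begin{align*}
A(s)\coloneqq\begin{cases}3(s-1)/s^2&(s\le2),\\ 3/4&(s\ge2),\end{cases}
\qquad A_0(s)\coloneqq\int_1^s\frac{du}{\max\{u,2\}^3}\le\frac14.
\end{align*}
Both functions are nondecreasing and have bounded Lipschitz derivatives. Hence $0\le U\le1$, and (a) holds. With $\bar s\coloneqq\max\{s,2\}$, we have $2sA+s^2A'=(s^2A)'=\frac32\bar s$. The left-hand side of~(b) is therefore at least
\begin{align*}
\sqrt\eps\Big(\frac{2sA+s^2A'}{\sqrt t}+A_0'\,t^{3/2}\Big)
=\sqrt\eps\Big(3\cdot\frac{\bar s}{2\sqrt t}+\frac{t^{3/2}}{\bar s^3}\Big)
\ge\frac{4\sqrt\eps}{8^{1/4}}=\sqrt{\frac\eps{\kappa_2}},
\end{align*}
by the arithmetic--geometric mean inequality for four terms.

For $n=1$, let $U\coloneqq A(s)|z|^{3/2}$, where now $A(s)\coloneqq\frac{3\sqrt3}2(s-1)s^{-3/2}$ for $s\le3$ and $A(s)\coloneqq1$ for $s\ge3$. This function is also nondecreasing with a bounded Lipschitz derivative, so (a) holds. In~(b), $g$ and $z$ have the same sign and $t|z|\ge s$. The left-hand side equals
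\begin{align*}
\sqrt\eps\Big(\frac32A\,(t|z|)^{1/2}+A'\,(t|z|)^{3/2}\Big)\ge\sqrt\eps\,(s^{3/2}A)'\ge\frac{3\sqrt3}2\sqrt\eps=\sqrt{\frac\eps{\kappa_1}}.
\end{align*}
This proves~(b) in both cases.
\end{proof}

The next proposition supplies the matching trajectories.

\begin{proposition}\label{prop:F}
Let $\nu\in\{1,2\}$ and $\kappa<\kappa_\nu$. There are a convex, positively homogeneous function $F\colon\R^\nu\to[0,\infty)$ that vanishes on a nonempty open set, and a $C^1$ curve $z\colon[0,T_1)\to\R^\nu$ with $\sup_t\|z(t)\|<1$, such that
\begin{description}
\item[{\rm(a)}] $F$ is differentiable with nonzero gradient at every $z(t)$, the curve solves~\eqref{flow}, and $F(z(t))$ decreases to $0$;
\item[{\rm(b)}] $T^2F(z(T))>\kappa$ for some $T\in(0,T_1)$.
\end{description}
\end{proposition}

\begin{proof}
For $\nu=1$, take $F(x)=x_+$, $z(t)=z_0-t$, $T_1=z_0$, and $T=2z_0/3$, with $z_0<1$ close to $1$.

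Let $\nu=2$, and fix $0<\psi_0<\psi_1\coloneqq\pi/\sqrt2$. For $\psi\in[\psi_0,\psi_1]$, write $\theta\coloneqq\psi/\sqrt2$, $e(\psi)\coloneqq(\cos\psi,\sin\psi)$, and
\begin{align*}
a(\psi)\coloneqq\frac{e(\psi)}{\sin^2\theta},\qquad
Z(\psi)\coloneqq\frac{\sin\theta}{\sqrt2}\,e(\psi)+\cos\theta\,e'(\psi).
\end{align*}
The curve $Z$ is an arc of an epicycloid, and $\|Z\|^2=1-\frac12\sin^2\theta<1$. Define
\begin{align*}
F(x)\coloneqq\max_{\psi_0\le\psi\le\psi_1}\ip{a(\psi)}{x}_+.
\end{align*}
Since $[\psi_0,\psi_1]\subset(0,\pi)$, this function vanishes near $(0,-1)$.

We first compute $\nabla F$ along $Z$. The point $P(\psi)\coloneqq\sqrt2\sin\theta\,Z(\psi)$ satisfies $\ip{a(\psi)}{P(\psi)}=1$ and $P'(\psi)=\cos^2\theta\,e'(\psi)$. For $\tilde\psi\ne\psi$ in $[\psi_0,\psi_1]$, we have $|\tilde\psi-\psi|<\pi$, and so
\begin{align*}
\ip{e(\tilde\psi)}{P(\tilde\psi)-P(\psi)}=\int_\psi^{\tilde\psi}\cos^2(u/\sqrt2)\sin(\tilde\psi-u)\,du>0.
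\end{align*}
Thus $\ip{a(\tilde\psi)}{P(\psi)}<1$. At each positive multiple of $Z(\psi)$, the maximum defining $F$ is therefore attained only at $\psi$, and $F$ is differentiable there with gradient $a(\psi)$.

Next, $Z'=-\frac12\cos\theta\,e$. Introduce the time $t\coloneqq(\sin^2\theta-\sin^2\theta_0)/(2\sqrt2)$, where $\theta_0\coloneqq\psi_0/\sqrt2$. Then $dt/d\psi=\frac12\sin\theta\cos\theta$, and $z(t)\coloneqq Z(\psi)$ satisfies $\dot z=-e/\sin\theta=-a/\sqrt{\|a\|}$. The curve reaches $e(\psi_1)/\sqrt2$ at time $\cos^2\theta_0/(2\sqrt2)$. We continue it toward the origin with velocity $-e(\psi_1)=-a(\psi_1)$, which preserves~\eqref{flow}. At the midpoint of this segment,
\begin{align*}
T=\frac{1+\cos^2\theta_0}{2\sqrt2},\qquad F(z(T))=\frac1{2\sqrt2}.
\end{align*}
Hence $T^2F(z(T))\to\kappa_2$ as $\psi_0\downarrow0$.
\end{proof}

We also need the following fact: if a convex function is nearly affine on a segment, then the linearization of its whole gradient is accurate there. No bound on the Hessian itself is required.

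\begin{lemma}\label{lem:flat}
Let $f$ be convex with a $2L$-Lipschitz Hessian, and put $\Phi\coloneqq f(x+d)-f(x)-\ip{\nabla f(x)}d$. For every integer $m\ge1$,
\begin{align*}
\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|\le\frac{L\|d\|^2}m+2\sqrt{mL\|d\|\Phi}.
\end{align*}
\end{lemma}

\begin{proof}
The function $\Psi(y)\coloneqq f(y+d/m)-2f(y)+f(y-d/m)$ is nonnegative, and $\|\nabla^2\Psi\|\le4L\|d\|/m$. The classical gradient bound for nonnegative functions (cf.~\cite{Gl}) gives $\|\nabla\Psi\|^2\le8L\|d\|\Psi/m$. Let $y_i\coloneqq x+id/m$. Summation by parts and convexity yield
\begin{align*}
\sum_{i=1}^{m-1}(m-i)\Psi(y_i)&=f(y_m)-f(y_0)-m\big(f(y_1)-f(y_0)\big)\le\Phi,\\
\sum_{i=1}^{m-1}(m-i)\nabla\Psi(y_i)&=\nabla f(y_m)-\nabla f(y_0)-m\big(\nabla f(y_1)-\nabla f(y_0)\big).
\end{align*}
Since $\sum_i(m-i)\le m^2/2$, the Cauchy--Schwarz inequality bounds the norm of the second sum by $2\sqrt{mL\|d\|\Phi}$. Finally, $m(\nabla f(y_1)-\nabla f(y_0))$ is within $L\|d\|^2/m$ of $\nabla^2f(x)d$.
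\end{proof}

\section{The GRNM and its normalization}\label{sec:method}
Fix $L,D,G>0$. We work under the following assumptions.
\begin{description}
\item[(A1)] The function $f\colon\R^n\to\R$ is convex, and $\nabla^2f$ is $2L$-Lipschitz.
\item[(A2)] The iterates are generated by~\eqref{sub}--\eqref{par} with fixed $p\in(1,3]$, $q\in[0,1)$, and $c_1,c_2>0$. If $g_k=0$, the sequence stays at $x_k$.
\item[(A3)] There is a minimizer $x^*$ with $\{x;\,f(x)\le f(x_0)\}\subset B(x^*,D)$, and $\|\nabla f(x_0)\|\le G$.
\end{description}
With $f^*\coloneqq f(x^*)$, the worst-case error is
\begin{align*}
W_n(N)\coloneqq\sup\{f(x_N)-f^*;\ (f,x_0)\text{ satisfies (A1) and (A3) on }\R^n\}.
\end{align*}

\begin{remark}
Assumption (A1) gives the Taylor remainder bounds $L\|d\|^2$ for $\nabla f$ and $\frac L3\|d\|^3$ for $f$, which are assumed in~\cite{YY}. Conversely, the second bound implies that the Hessian is $2L$-Lipschitz. This follows by mollification, because a symmetric trilinear form attains its norm on the diagonal. The estimate in~\cite{YY} also involves the initial gradient. The value of $G$ will not affect our coefficients.
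\end{remark}

For a given horizon $N$, we replace $f$ by
\begin{align*}
x\mapsto\frac{N^3}{c_1D^3}\Big(f\Big(x^*+\frac DNx\Big)-f^*\Big),
\end{align*}
and transform the iterates accordingly. We call the result a \emph{normalized run}, and keep the same symbols for it. It has $x^*=0$ and $f^*=0$. The constants $L$, $D$, $G$, and $c_1$ become $\ell\coloneqq L/c_1$, $N$, $GN^2/(c_1D^2)$, and $1$, respectively. The $L^1$ weight satisfies
\begin{align}\label{omega}
\sqrt n\rho_k=\min\big\{q\|g_k\|,\ \omega\|g_k\|^{\frac{p+1}2}\big\},\quad
\omega\coloneqq\begin{cases}c_2\sqrt n\,(\sqrt{c_1}D/N)^{p-1}&(q>0),\\0&(q=0).\end{cases}
\end{align}
Every run with these normalized data arises in this way. Therefore
\begin{align}\label{W}
\frac{N^2W_n(N)}{c_1D^3}=\sup\Big\{\frac{f_N}N;\ \text{normalized runs in }\R^n\Big\}.
\end{align}
In the lemmas and in the proofs of the theorems below, all runs are normalized.

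When $g_k\ne0$, the optimality condition of~\eqref{sub} and $q<1$ show that $d_k\ne0$ and
\begin{align}\label{opt}
g_k+H_kd_k+\lambda_kd_k+\xi_k=0,\qquad\lambda_k\|d_k\|=\|g_k\|s_k^{p-1},\qquad s_k\coloneqq\frac{\|d_k\|}{\sqrt{\|g_k\|}}.
\end{align}
Here $\lambda_k\coloneqq\mu_k\|d_k\|^{p-2}$ and $\xi_k=\rho_k\eta_k$, where $\eta_k$ is a subgradient of $\|\cdot\|_1$ at $d_k$. In particular, $\|\xi_k\|\le\sqrt n\rho_k$ and $\ip{\xi_k}{d_k}\ge0$. We put $h_k\coloneqq\ip{H_kd_k}{d_k}$.

The next lemma collects rough estimates. Its proof uses the alternative from~\cite{Mi,YY}: each step substantially reduces either the gradient or the function value.

\begin{lemma}\label{lem:basic}
Suppose that {\rm(A1)--(A3)} hold. If $g_k\ne0$, then
\begin{description}
\item[{\rm(a)}] $s_k\le1$, $\lambda_k\ge\|d_k\|$, and $h_k+\lambda_k\|d_k\|^2\le\|g_k\|^{3/2}$.
\end{description}
Suppose also that $\ell<3$ and $f_N>0$. There are constants $\gamma\in(0,1)$ and $C_1,C_2>0$, independent of $n$, $N$, and the run, such that for $k<N$,
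\begin{description}
\item[{\rm(b)}] $(1-\ell/3)s_k^p\|g_k\|^{3/2}\le f_k-f_{k+1}\le\|g_k\|^{3/2}$;
\item[{\rm(c)}] $\|g_{k+1}\|^{3/2}\le\gamma\|g_k\|^{3/2}+C_1(f_k-f_{k+1})$;
\item[{\rm(d)}] $\sum_{j=k}^{N-1}\|g_j\|^{3/2}\le C_2N^3/k^2$ if $k\ge1$.
\end{description}
\end{lemma}

\begin{proof}
The inner product of~\eqref{opt} with $d_k$ gives $h_k+\lambda_k\|d_k\|^2\le-\ip{g_k}{d_k}\le\|g_k\|\|d_k\|$. Hence $s_k\le1$ and $\lambda_k=\|d_k\|s_k^{p-3}\ge\|d_k\|$, and (a) follows. By Taylor's bound,
\begin{align*}
f_{k+1}-f_k\le-\frac{h_k}2-\lambda_k\|d_k\|^2+\frac\ell3\|d_k\|^3\le-\Big(1-\frac\ell3\Big)\lambda_k\|d_k\|^2.
\end{align*}
This is the first inequality of~(b). The second follows from convexity and $s_k\le1$.

From~\eqref{opt}, we get $\|g_{k+1}\|\le\ell\|d_k\|^2+\lambda_k\|d_k\|+\|\xi_k\|\le(q+4s_k^{p-1})\|g_k\|$. If $4s_k^{p-1}\le(1-q)/2$, then (c) holds with $\gamma\coloneqq((1+q)/2)^{3/2}$. Otherwise $s_k$ is bounded below by a positive constant, and (c) follows from $\|g_{k+1}\|\le5\|g_k\|$ and~(b).

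By~(c), the quantity $V_k\coloneqq\|g_k\|^{3/2}+C_1f_k$ satisfies
\begin{align}\label{V}
V_k-V_{k+1}\ge(1-\gamma)\|g_k\|^{3/2}.
\end{align}
By~(b) and (A3), $\|x_k\|\le N$, and so $f_k\le N\|g_k\|$. Thus $V_k\le V_0=\mathcal O(N^3)$. This gives $\|g_k\|^{1/2}=\mathcal O(N)$, and then $V_k=\mathcal O(N\|g_k\|)$. Consequently, for some constant $c>0$,
\begin{align*}
V_{k+1}^{-1/2}-V_k^{-1/2}\ge\tfrac12V_k^{-3/2}(V_k-V_{k+1})\ge cN^{-3/2}.
\end{align*}
Hence $V_k\le N^3/(ck)^2$, and summing~\eqref{V} proves~(d).
\end{proof}

\section{The sharp upper bound}\label{sec:up}
A \emph{block} of length $K$ consists of consecutive iterates $x_i,\dots,x_{i+K}$. Its mean step and mean decrease are
\begin{align*}
v\coloneqq\frac{x_{i+K}-x_i}K,\qquad\tau\coloneqq\frac{f_i-f_{i+K}}K.
\end{align*}
A block that looks straight at scale $K$ could still zigzag at the scale of one step, and so move at the wrong speed. The following lemma excludes this.

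\begin{lemma}\label{lem:block}
Suppose that {\rm(A1)--(A3)} hold, $\ell<3$, and $\omega\to0$. For each $N$, take a normalized run with $f_N>0$ and a block within its first $N$ steps, renumbered as $x_0,\dots,x_K$, where $K\to\infty$. Suppose that, for constants $\eps,\Lambda>0$,
\begin{description}
\item[{\rm(i)}] $\|g_k\|\ge\eps$ throughout the block, and $\sum_{k<K}\|g_k\|^{3/2}\le\Lambda K$;
\item[{\rm(ii)}] $\max_{0\le k\le K}\big(\|x_k-x_0-kv\|+|f_k-f_0+k\tau|\big)=o(K)$.
\end{description}
Then one can choose an index $k$ in each block such that
\begin{align}\label{follow}
v=-\frac{g_k}{\sqrt{\|g_k\|}}+o(1),\qquad\tau=\|g_k\|^{3/2}+o(1).
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic} gives $\tau\le\Lambda$ and $\|d_k\|^3\le\|g_k\|^{3/2}$. By H\"older's inequality,
\begin{align}\label{holder}
\frac1K\sum_{k\in\mathcal I}\|d_k\|\le\Lambda^{1/3}\Big(\frac{|\mathcal I|}K\Big)^{2/3}\qquad\forall\,\mathcal I\subset\{0,\dots,K-1\}.
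\end{align}
In particular, $\|v\|\le\Lambda^{1/3}$. Some $j\le K/2$ satisfies $\|g_j\|^{3/2}\le2\Lambda$. Summing Lemma~\ref{lem:basic}(c) over $j\le k<K$ gives $(1-\gamma)\eps^{3/2}K/2\le2\Lambda+C_1K\tau$. Thus $\tau$ is bounded away from zero.

For small $\beta>0$, let
\begin{align*}
J_\beta\coloneqq\{k;\ \beta K\le k\le(1-\beta)K,\ \|g_k\|^{3/2}\le1/\beta\}.
\end{align*}
This set omits at most $(2+\Lambda)\beta K+2$ of the indices $k<K$. On $J_\beta$, the quantities $g_k$, $d_k$, $\lambda_kd_k$, and $h_k$ are bounded, and $\xi_k=o(1)$ by~\eqref{omega}. All estimates below are uniform over $J_\beta$ for fixed $\beta$.

\medskip\noindent\emph{Step 1: $f$ is almost affine in the direction of the block.}
Let $k\in J_\beta$. Let $(v^-,\tau^-)$ and $(v^+,\tau^+)$ be the means of the blocks $x_0,\dots,x_k$ and $x_k,\dots,x_K$. By~(ii), both pairs equal $(v,\tau)+o(1)$. Convexity gives $\ip{g_k}{v^-}\ge-\tau^-$ and $\ip{g_k}{v^+}\le-\tau^+$. Hence
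\begin{align}\label{slope}
\ip{g_k}v=-\tau+o(1).
\end{align}
Applying this with one fixed $\beta$ shows that $\|v\|$ is bounded away from zero.

For fixed $t\in(0,1)$, convexity and Taylor's bound give
\begin{align*}
-t\tau^+\ge f(x_k+tv^+)-f_k\ge t\ip{g_k}{v^+}+\frac{t^2}2\ip{H_kv^+}{v^+}-\frac{\ell t^3}3\|v^+\|^3.
\end{align*}
We use~\eqref{slope}, divide by $t^2$, and let first $N\to\infty$ and then $t\downarrow0$. This proves the first of the relations
\begin{align}\label{null}
\ip{H_kv^+}{v^+}=o(1),\qquad\ip{H_kd_k}{v^+}=o(1).
\end{align}
The second follows from the Cauchy--Schwarz inequality for $H_k\succeq0$, because $h_k$ is bounded.

For every $k<K$, write $d_k=\alpha_kv+w_k$ with $w_k\perp v$. Note that $\sum_{k<K}\alpha_k=K$. For $k\in J_\beta$, the inner product of~\eqref{opt} with $v^+$ yields
\begin{align}\label{along}
\lambda_k\alpha_k\|v\|^2=\tau+o(1).
\end{align}
In particular, $\alpha_k$ is positive for large $N$. It is also bounded on $J_\beta$.

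\medskip\noindent\emph{Step 2: the transverse motion is negligible.}
For $k\in J_\beta$, put
\begin{align*}
t\coloneqq\frac{\alpha_k}{K-k}=o(1),\qquad u\coloneqq\frac{d_k-\alpha_kv^+}{1-t}=w_k+o(1).
\end{align*}
Then $x_{k+1}=(1-t)(x_k+u)+tx_K$ is a convex combination. Therefore
\begin{align*}
f_{k+1}-f_k\le-\alpha_k\tau^++(1-t)\Big(\ip{g_k}u+\frac12\ip{H_ku}u+\frac\ell3\|u\|^3\Big).
\end{align*}
The cubic error now involves only the transverse part of the step. By~\eqref{null}, both $\ip{H_ku}u$ and $\ip{H_kd_k}u$ equal $h_k+o(1)$. Hence~\eqref{opt} gives $\ip{g_k}u=-h_k-\lambda_k\|w_k\|^2+o(1)$. Since $\|w_k\|\le\|d_k\|\le\lambda_k$, we obtain
\begin{align}\label{excess}
f_k-f_{k+1}-\alpha_k\tau\ge R_k-o(1),\qquad R_k\coloneqq\frac{h_k}2+\Big(1-\frac\ell3\Big)\lambda_k\|w_k\|^2\ge0.
\end{align}

The left-hand sides of~\eqref{excess}, summed over all $k<K$, give exactly zero. For $k\notin J_\beta$, the left-hand side is at least $-\tau\|d_k\|/\|v\|$. By~\eqref{holder},
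\begin{align*}
\limsup_{N\to\infty}\frac1K\sum_{k\in J_\beta}R_k\le C\beta^{2/3},
\end{align*}
where $C$ does not depend on $\beta$. The sets $J_\beta$ grow as $\beta\downarrow0$, so this upper limit is zero for every $\beta$. By Markov's inequality, deleting $o(K)$ indices from $J_\beta$ leaves a set $J'_\beta$ on which $R_k=o(1)$ uniformly.

\medskip\noindent\emph{Step 3: identification of the speed.}
Put $a\coloneqq-\tau v/\|v\|^2$. Its norm is bounded and bounded away from zero. On $J'_\beta$, we have $h_k=o(1)$ and $\|w_k\|^3\le\lambda_k\|w_k\|^2=o(1)$. By~\eqref{along}, the number $\lambda_k\|d_k\|=\|g_k\|^{(3-p)/2}\|d_k\|^{p-1}$ is bounded away from zero. Hence so is $\|d_k\|$, and $\lambda_k$ is bounded. It follows from~\eqref{along} that
\begin{align}\label{ld}
\lambda_kd_k=-a+o(1)\qquad(k\in J'_\beta).
\end{align}
Equations~\eqref{opt} and~\eqref{ld} give $\ip{g_k}{d_k}=\ip a{d_k}+o(1)=-\alpha_k\tau+o(1)$. Together with~\eqref{excess}, this shows that
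\begin{align*}
0\le f_{k+1}-f_k-\ip{g_k}{d_k}\le o(1).
\end{align*}
Apply Lemma~\ref{lem:flat}, letting first $N\to\infty$ and then $m\to\infty$. We get
\begin{align}\label{next}
g_{k+1}=g_k+H_kd_k+o(1)=a+o(1)\qquad(k\in J'_\beta).
\end{align}

Suppose that both $k-1$ and $k$ belong to $J'_\beta$. By~\eqref{ld} and~\eqref{next}, $s_k^{p-1}=\lambda_k\|d_k\|/\|g_k\|\to1$. Hence $\|d_k\|=\sqrt{\|a\|}+o(1)$ and $\alpha_k=\sqrt{\|a\|}/\|v\|+o(1)$. The other indices form a fraction $\mathcal O(\beta)+o(1)$ of the block. By~\eqref{holder}, they contribute $\mathcal O(\beta^{2/3})+o(1)$ to the mean of $\alpha_k-\sqrt{\|a\|}/\|v\|$.

The mean of $\alpha_k$ is $1$, and $\beta$ is arbitrary. We conclude that $\|v\|=\sqrt{\|a\|}+o(1)$. Thus $v=-a/\sqrt{\|a\|}+o(1)$ and $\tau=\|a\|\|v\|=\|a\|^{3/2}+o(1)$. Now~\eqref{follow} follows from~\eqref{next}.
\end{proof}

It remains to find a scale at which most blocks are straight. We use a pigeonhole argument over scales, of the kind known as coarse differentiation~\cite{EFW}.

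\begin{theorem}\label{th:up}
Suppose that {\rm(A2)} holds with $c_1>L/3$. Let $n=n(N)$, and suppose that $q=0$ or $n=o(N^{2(p-1)})$. Then
\begin{align*}
W_n(N)\le(\kappa_n+o(1))\frac{c_1D^3}{N^2}.
\end{align*}
\end{theorem}

\begin{proof}
The hypotheses mean that $\ell<3$ and $\omega\to0$. Consider a subsequence on which $\kappa_n$ is constant, and normalized runs with $f_N\ge\eps N$ for a fixed $\eps>0$. By~\eqref{W}, it suffices to prove $\eps\le\kappa_n$. Put $z_k\coloneqq x_k/N$ and $\phi_k\coloneqq f_k/N$. For $k\le N$, descent and convexity give
\begin{align}\label{state}
\|z_k\|\le1,\qquad\|g_k\|\ge\ip{g_k}{z_k}\ge\phi_k\ge\eps.
\end{align}

\noindent\emph{Choice of scale.}
Fix $\delta\in(0,1)$, and choose integers $m\to\infty$ with $m^m=o(N)$. Let $N'$ be the largest multiple of $m^m$ not exceeding $(1-\delta)N$. We consider only the last $N'$ steps. By Lemma~\ref{lem:basic}(d), the mean of $\|g_k\|^{3/2}$ over these steps is at most a constant $C_\delta$.

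For $j=0,\dots,m$, divide these steps into blocks of length $m^j$. Let $X_j$ be the average of $\|v\|^2-2\sqrt\tau$ over those blocks. Lemma~\ref{lem:basic} and Jensen's inequality give $-2C_\delta^{1/2}\le X_j\le C_\delta^{2/3}$. For a block of length $m^j$, $j\ge1$, whose $m$ subblocks have means $(v_i,\tau_i)$, define
\begin{align*}
\Delta\coloneqq\frac1m\sum_{i=1}^m\Big(\|v_i-v\|^2+\frac{(\sqrt{\tau_i}-\sqrt\tau)^2}{\sqrt\tau}\Big).
\end{align*}
Expanding the squares shows that the average of $\Delta$ over the blocks equals $X_{j-1}-X_j$. For some $j$, this average is therefore $\mathcal O(1/m)$. Fix such a $j$ and set $K\coloneqq m^j$. Then $K\to\infty$ and $K=o(N)$.

Fix $\Lambda>C_\delta$. Call a block of length $K$ \emph{good} if $\Delta\le m^{-1/2}$ and the mean of $\|g_k\|^{3/2}$ over its steps is at most $\Lambda$. By Markov's inequality, the other blocks form a fraction at most $C_\delta/\Lambda+o(1)$.

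\medskip\noindent\emph{Good blocks.}
In a good block, $\tau\le\Lambda$, and the Cauchy--Schwarz inequality gives
\begin{align*}
\frac1m\sum_i\|v_i-v\|\le\sqrt\Delta=o(1),\qquad\frac1m\sum_i|\tau_i-\tau|\le2\tau^{3/4}\sqrt\Delta=o(1).
\end{align*}
So the bound in Lemma~\ref{lem:block}(ii) holds at the endpoints of the subblocks. It extends to the other indices, because $f_k$ is monotone and each subblock has path length at most $\Lambda^{1/3}m^{-2/3}K$ by~\eqref{holder}. Thus Lemma~\ref{lem:block} applies to every choice of one good block for each $N$. Consequently, \eqref{follow} holds uniformly over the good blocks.

Let $U$ be given by Proposition~\ref{prop:U}. Across a good block, $(z,\phi)$ changes by $\frac KN(v,-\tau)$. It stays within $\mathcal O(K/N)=o(1)$ of its value at the index $k$ in~\eqref{follow}. By the mean value theorem, Proposition~\ref{prop:U}, and~\eqref{state}, the decrease of $U$ across the block is
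\begin{align*}
\frac KN\Big(-\ip{\nabla_zU(z_k,\phi_k)}v+\tau\,\partial_\phi U(z_k,\phi_k)+o(1)\Big)\ge\frac KN\Big(\sqrt{\frac\eps{\kappa_n}}-o(1)\Big).
\end{align*}

\noindent\emph{The other blocks.}
Since $\phi_k$ decreases, any single step increases $U$ by at most $3\|d_k\|/(2N)$. By H\"older's inequality, the total increase over the blocks that are not good is at most $\frac32C_\delta^{1/3}(C_\delta/\Lambda)^{2/3}+o(1)$.

We add these contributions, use $0\le U\le1$, and let $N\to\infty$. The result is
\begin{align*}
(1-\delta)\Big(1-\frac{C_\delta}\Lambda\Big)\sqrt{\frac\eps{\kappa_n}}\le1+\frac{3C_\delta}{2\Lambda^{2/3}}.
\end{align*}
Letting $\Lambda\to\infty$ and then $\delta\downarrow0$ gives $\eps\le\kappa_n$.
\end{proof}

\section{Lower bounds and the effect of the $L^1$ term}\label{sec:low}
We now turn Proposition~\ref{prop:F} into admissible examples. For large $n$, we place the example in a plane on which the $L^1$ norm is almost a multiple of the Euclidean norm. The $L^1$ term then slows the iterates without changing their limiting path. Put $b\coloneqq2\sqrt2/\pi<1$.

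\begin{theorem}\label{th:low}
Suppose that {\rm(A2)} holds, with any $c_1>0$. Let $n=n(N)$ be arbitrary, and let $\bar q\coloneqq\min\{q,\frac18\liminf_N\omega\}$, with $\omega$ as in~\eqref{omega}. Then
\begin{align*}
W_n(N)\ge\Big(\frac{\kappa_n}{(1-b\bar q)^{2/(p-1)}}-o(1)\Big)\frac{c_1D^3}{N^2}.
\end{align*}
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume either that $n$ is constant, so that $\omega\to0$, or that $2\le n\to\infty$. Put $\nu\coloneqq\min\{n,2\}$ and $\sigma\coloneqq(1-b\bar q)^{1/(p-1)}$. Fix $\eps$ with $1/8<\eps<\kappa_\nu/\sigma^2$. By~\eqref{W}, it suffices to construct normalized runs with $f_N>\eps N$ for large $N$.

Take $F$, $z$, and $T$ from Proposition~\ref{prop:F} with $\kappa=\eps\sigma^2$. Replacing $F$ by $c^2F$ and $z(t)$ by $z(ct)$ preserves~\eqref{flow} and the product $T^2F(z(T))$. We may therefore assume that $T=\sigma$, so that
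\begin{align}\label{target}
F(z(\sigma))>\eps.
\end{align}
Let $\Gamma$ be a Lipschitz constant of $F$, and fix $r$ with $\sup_t\|z(t)\|<r<1$.

\medskip\noindent\emph{Step 1: the objective function.}
Let $\chi$ be a smooth probability density with compact support in $\{F=0\}$. Set
\begin{align*}
F_N(y)\coloneqq\int F(y+\sqrt N\,u)\chi(u)\,du.
\end{align*}
This function is smooth, convex, nonnegative, and $\Gamma$-Lipschitz, and $F_N(0)=0$. Uniformly on $\R^\nu$, we have $F_N-F=\mathcal O(N^{1/2})$, $\nabla^2F_N=\mathcal O(N^{-1/2})$, and $\nabla^3F_N=\mathcal O(N^{-1})$.

If $n=1$, let $E\coloneqq1$. Otherwise, let $E\in\R^{n\times2}$ have the rows $\sqrt{2/n}\,(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$, $j=1,\dots,n$. Then $E^\top E=I$. If $n\to\infty$, convergence of Riemann sums gives
\begin{align}\label{l1}
\|Eu\|_1/\sqrt n=(b+o(1))\|u\|\qquad\text{uniformly in }u\in\R^2.
\end{align}
With $Q\coloneqq I-EE^\top$, define
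\begin{align*}
f(x)\coloneqq F_N(E^\top x)+\frac N2\|Qx\|^2+\frac\ell6(\|x\|-rN)_+^3,\qquad x_0\coloneqq NEz(0).
\end{align*}
This function is convex, and its minimum value is $f(0)=0$.

The function $(\|x\|-rN)_+^3$ is $C^2$. Outside $B(0,rN)$, its third derivative in a unit direction with radial component $c$ is at most $6|c|^3+9|c|(1-c^2)\le6$ in absolute value. Hence $\nabla^2f$ has Lipschitz constant $\ell+\mathcal O(1/N)\le2\ell$. Moreover, $\|g_0\|\le\Gamma$ and $f(x_0)=\mathcal O(N)$, while $f\ge\frac\ell6(1-r)^3N^3$ outside $B(0,N)$. So $(f,x_0)$ is an admissible normalized instance for large $N$.

Suppose, for a contradiction, that $f_N\le\eps N$ along a subsequence. Let $k^*\le N$ be the first index with $f_k\le\eps N$ or $\|x_k\|\ge rN$. For $k<k^*$, the last term of $f$ vanishes near $x_k$. All estimates below are uniform in $k$.

\medskip\noindent\emph{Step 2: a single step.}
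Let $k<k^*$. Applying $Q$ to~\eqref{opt} gives
\begin{align*}
NQx_{k+1}=\frac{\lambda_k}{N+\lambda_k}\,NQx_k-\frac N{N+\lambda_k}\,Q\xi_k.
\end{align*}
Since $\|\xi_k\|\le q(\Gamma+\|NQx_k\|)$, induction shows that $\|NQx_k\|\le q\Gamma/(1-q)$ for all $k\le k^*$. For $k<k^*$, it follows that $g_k$, $d_k$, and $\sqrt n\rho_k$ are bounded, and that $Qd_k=\mathcal O(1/N)$.

Put $a_k\coloneqq E^\top g_k=\nabla F_N(E^\top x_k)$ and $u_k\coloneqq E^\top d_k$. Convexity gives $\eps N<f_k\le rN\|a_k\|+\mathcal O(1/N)$, so $\|a_k\|\ge\eps>1/8$. We claim that
\begin{align}\label{step}
u_k=-\sigma_k\frac{a_k}{\sqrt{\|a_k\|}}+o(1)\qquad\text{for some }\sigma_k\in[0,\sigma].
\end{align}
Along indices with $u_k\to0$, we can take $\sigma_k=0$. It is therefore enough to consider indices along which $\|u_k\|$ is bounded away from zero. For these indices $\lambda_k$ is bounded, and we show that
\begin{align}\label{xi}
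E^\top\xi_k=b\sqrt n\rho_k\frac{u_k}{\|u_k\|}+o(1).
\end{align}
If $\omega\to0$, both sides tend to zero. If $n\to\infty$, consider $\zeta\coloneqq E^\top\eta_k/\sqrt n$. By~\eqref{l1}, $\|\eta_k\|_\infty\le1$, and $\ip{\eta_k}{d_k}=\|d_k\|_1$, we have
\begin{align*}
\|\zeta\|\le b+o(1),\qquad\ip\zeta{u_k}\ge\frac{\|Eu_k\|_1}{\sqrt n}-2\|Qd_k\|=b\|u_k\|+o(1).
\end{align*}
These bounds force $\zeta=bu_k/\|u_k\|+o(1)$, which proves~\eqref{xi}.

Applying $E^\top$ to~\eqref{opt} now yields
\begin{align*}
-a_k=\big(\lambda_k\|d_k\|+b\sqrt n\rho_k\big)\frac{u_k}{\|u_k\|}+o(1).
\end{align*}
This determines the direction of $u_k$. Since $\|g_k\|\ge\|a_k\|>1/8$, equation~\eqref{omega} gives $\sqrt n\rho_k\ge\bar q\|a_k\|-o(1)$. Hence
\begin{align*}
\|a_k\|^{\frac{3-p}2}\|u_k\|^{p-1}\le\lambda_k\|d_k\|\le(1-b\bar q)\|a_k\|+o(1).
\end{align*}
Thus $\|u_k\|\le\sigma\sqrt{\|a_k\|}+o(1)$, and~\eqref{step} holds.

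\medskip\noindent\emph{Step 3: comparison with the flow.}
Reparametrize the curve as $Y(\theta)\coloneqq z(t(\theta))$, where $t(0)=0$ and $t'(\theta)=\sqrt{\|\nabla F(Y(\theta))\|}$. Then $Y'=-\nabla F(Y)$. We use this $C^1$ curve on $[0,\Theta]$, where $F(Y(\Theta))=\eps/2$. Put
\begin{align*}
y_k\coloneqq\frac{E^\top x_k}N,\qquad\theta_0\coloneqq0,\qquad\theta_{k+1}\coloneqq\theta_k+\frac{\sigma_k}{N\sqrt{\|a_k\|}}.
\end{align*}
Suppose that $k<k^*$ and $\theta_{k+1}\le\Theta$. By~\eqref{step},
\begin{align*}
y_{k+1}-Y(\theta_{k+1})=y_k-Y(\theta_k)-(\theta_{k+1}-\theta_k)\big(a_k-\nabla F(Y(\theta_k))\big)+o(1/N).
\end{align*}
The vector $a_k$ is the gradient at $y_k$ of the convex function $F_N(N\,\cdot)/N$, which converges uniformly to $F$. Adding the two gradient inequalities gives $\ip{a_k-\nabla F(Y(\theta_k))}{y_k-Y(\theta_k)}\ge-o(1)$. Since $\theta_{k+1}-\theta_k=\mathcal O(1/N)$, we obtain
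\begin{align*}
\|y_{k+1}-Y(\theta_{k+1})\|^2\le\|y_k-Y(\theta_k)\|^2+o(1/N).
\end{align*}
So $y_k=Y(\theta_k)+o(1)$ as long as $k\le k^*$ and $\theta_k\le\Theta$. For $k<k^*$, this gives $F(Y(\theta_k))\ge\eps-o(1)$, which keeps $\theta_k$ a fixed distance below $\Theta$. By induction, the approximation holds for all $k\le k^*$.

For $k<k^*$, the vector $a_k$ is an average of subgradients of $F$ at points within $o(1)$ of $Y(\theta_k)$. The subdifferential of $F$ is upper semicontinuous, and it is single-valued on the compact set $Y([0,\Theta])$. Hence $a_k=\nabla F(Y(\theta_k))+o(1)$, and
\begin{align*}
t(\theta_{k+1})-t(\theta_k)=\frac{\sigma_k+o(1)}N.
\end{align*}
Summing gives $t(\theta_{k^*})\le\sigma+o(1)$. By~\eqref{target}, for large $N$,
\begin{align*}
\frac{f_{k^*}}N\ge F(z(\sigma))-o(1)>\eps,\qquad\frac{\|x_{k^*}\|}N\le\sup_t\|z(t)\|+o(1)<r.
\end{align*}
This contradicts the definition of $k^*$.
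\end{proof}

\begin{corollary}\label{cor}
Suppose that {\rm(A2)} holds with $c_1>L/3$.
\begin{description}
\item[{\rm(a)}] For every fixed $n$,
\begin{align*}
\lim_{N\to\infty}N^2W_n(N)=\begin{cases}\dfrac4{27}\,c_1D^3&(n=1),\\[3mm]\dfrac1{4\sqrt2}\,c_1D^3&(n\ge2).\end{cases}
\end{align*}
If $q=0$, the convergence is uniform in $n$.
\item[{\rm(b)}] Let $q>0$ and $n=n(N)\ge2$. Then $N^2W_n(N)\to c_1D^3/(4\sqrt2)$ if and only if $n=o(N^{2(p-1)})$.
\end{description}
\end{corollary}

\begin{proof}
The limits follow from Theorems~\ref{th:up} and~\ref{th:low}. For $q=0$, both theorems apply to every sequence $n(N)$, which gives uniformity. If $q>0$ and $n$ is not $o(N^{2(p-1)})$, then $\omega$ is bounded away from zero along a subsequence. There Theorem~\ref{th:low} applies with $\bar q>0$.
\end{proof}

\begin{remark}
Consider the cubic RNM with the regularizer $\frac M6\|d\|^3$, so that $c_1=M/2$. Let $M$ exceed one third of the Lipschitz constant of the Hessian. The bound $G$ is then unnecessary, because $\|g_1\|\le(L+c_1)\|d_0\|^2\le4(L+c_1)D^2$ and we may start from $x_1$. In all dimensions $n\ge2$, the worst-case error is
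\begin{align*}
(1+o(1))\frac{MD^3}{8\sqrt2\,N^2}.
\end{align*}
For $M=2L$, this is asymptotically smaller than the bound $9MD^3/(N+4)^2$ of~\cite{Ne} by the factor $72\sqrt2\approx102$.
\end{remark}

In a fixed dimension, Corollary~\ref{cor} leaves $c_1$ as the only parameter that affects the leading term. It cannot be reduced much below $L/3$.

\begin{example}
Let $c_1<L/4$ and fix $n$. We use the original, unnormalized variables. For small $g>0$, let $\rho$ be the weight~\eqref{par} at gradient norm $g$, and put $a\coloneqq\frac12(1-\rho/g)^{1/(p-1)}\sqrt{g/c_1}$. Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi''(t)=2ga^{-2}(a-|t|)_+$. Then $\varphi'(\pm a)=\pm g$ and $\varphi''(\pm a)=0$. The Lipschitz constant of $\varphi''$ tends to $8c_1<2L$ as $g\downarrow0$. Thus $f(t,y)\coloneqq\varphi(t)+\frac12\|y\|^2$ on $\R\times\R^{n-1}$ and $x_0\coloneqq(a,0)$ satisfy (A1) and (A3) for small $g$. Each step has length $2a$, and the GRNM alternates between $x_0$ and $-x_0$.
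\end{example}

Combining this example with Theorem~\ref{th:low} and Corollary~\ref{cor}, we see that for fixed $n$, the infimum of $\limsup_NN^2W_n(N)$ over all parameters allowed in (A2) lies between $\kappa_nLD^3/4$ and $\kappa_nLD^3/3$.

\section{Concluding remarks}\label{sec:end}
For $c_1>L/3$, we have found the leading term of the worst-case error of the GRNM in every fixed dimension. It is the same for quadratic, cubic, and elastic net regularization, and it is larger in the plane than on the line. For $n\ge2$, the $L^1$ term affects it only when $n$ reaches the order $N^{2(p-1)}$, and then makes it larger.

Three questions remain open. The proof of Theorem~\ref{th:up} gives no explicit bound on the $o(1)$ term. For $L/4\le c_1\le L/3$, we have only a lower bound. Finally, for $q>0$ and $n$ of order $N^{2(p-1)}$ or more, we do not know the exact coefficient.

\begin{thebibliography}{99}
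\bibitem{YY} Y.~Yamakawa, N.~Yamashita, Convergence analysis of a regularized Newton method with generalized regularization terms for convex optimization problems, arXiv:2406.09786 (2024).
\bibitem{NP} Y.~Nesterov, B.~T. Polyak, Cubic regularization of Newton method and its global performance, Mathematical Programming 108 (2006) 177--205.
\bibitem{Mi} K.~Mishchenko, Regularized Newton method with global $\mathcal O(1/k^2)$ convergence, SIAM Journal on Optimization 33 (2023) 1440--1462.
\bibitem{DN} N.~Doikov, Y.~Nesterov, Gradient regularization of Newton method with Bregman distances, Mathematical Programming 204 (2024) 1--25.
\bibitem{Ne} Y.~Nesterov, Accelerating the cubic regularization of Newton's method on convex problems, Mathematical Programming 112 (2008) 159--181.
\bibitem{WWH} Y.~Wu, Y.~Wang, Y.~Hu, Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization, arXiv:2606.30250 (2026).
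\bibitem{Do} N.~Doikov, Primal acceleration of Newton's method, arXiv:2608.21359 (2026).
\bibitem{ASS} Y.~Arjevani, O.~Shamir, R.~Shiff, Oracle complexity of second-order methods for smooth convex optimization, Mathematical Programming 178 (2019) 327--360.
\bibitem{DT} Y.~Drori, M.~Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Mathematical Programming 145 (2014) 451--482.
\bibitem{RBHG} A.~Rubbens, N.~Bousselmi, J.~M. Hendrickx, F.~Glineur, Performance estimation of second-order optimization methods on classes of univariate functions, arXiv:2506.22764 (2025).
\bibitem{WWJ} A.~Wibisono, A.~C. Wilson, M.~I. Jordan, A variational perspective on accelerated methods in optimization, Proceedings of the National Academy of Sciences 113 (2016) E7351--E7358.
\bibitem{Gl} G.~Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, Annales de l'Institut Fourier 13 (1963) 203--210.
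\bibitem{EFW} A.~Eskin, D.~Fisher, K.~Whyte, Coarse differentiation of quasi-isometries I: Spaces not quasi-isometric to Cayley graphs, Annals of Mathematics 176 (2012) 221--260.
\end{thebibliography}

\end{document}
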